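\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\im}{Im}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On Averages of Dependent Monotone Random Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aamand, Alon, Knudsen and Thorup call a random variable \emph{monotone} when its characteristic function decreases in modulus on $[0,\pi]$. Independent sums inherit this property. In this note, we ask what remains true without independence, for variables whose moment generating functions are finite everywhere. We prove that if each of several such variables is monotone under every exponential tilt of their joint distribution, then so is each of their weighted averages. The proof rests on an exact criterion for monotonicity under all tilts, in terms of the zeros and the growth of the moment generating function. Under the same tail assumption, we show that the integer variables which are monotone under all tilts are precisely the shifted signed sums of independent Bernoulli and Poisson variables. We also show that monotonicity can force independence: if $U$ is integer-valued, and both $U+V$ and $U-V$ are monotone under all joint tilts, then $U$ and $V$ are independent.
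\end{abstract}

\section{Introduction}
This note is about the role of independence in the theory of monotone random variables. These variables were introduced by Aamand, Alon, Knudsen and Thorup~\cite{AAKT}, who estimated the point probabilities of their independent sums. Their estimates apply because an independent sum of monotone variables is again monotone. For dependent variables this fails already for $B+B$, where $B$ is a fair coin toss. We will see that, under suitable assumptions, it remains true for \emph{averages}. We begin with the definitions.

Let $X$ be a real random variable. We write $f_X(\lambda)=\E[e^{i\lambda X}]$, $M_X(w)=\E[e^{wX}]$, and $\psi_X(\theta)=\log M_X(\theta)$ for real $\theta$. As in~\cite{AAKT}, $X$ is \emph{monotone} if $|f_X|$ decreases on $[0,\pi]$. We understand this in the weak sense, so constants are monotone. If $M_X(\theta)<\infty$, the \emph{tilt} $X_\theta$ has density $e^{\theta x}/M_X(\theta)$ with respect to the distribution of $X$. The variable $X$ is \emph{strongly monotone} if it has a tilt with $\theta\neq0$ and all its tilts are monotone. Finally, we call $X$ \emph{light-tailed} if $M_X(\theta)<\infty$ for all $\theta\in\R$, in which case $M_X$ is entire. Bounded, Poisson and normal variables are light-tailed, while geometric variables are not. All our theorems concern light-tailed variables.

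The note has three parts. In Section~\ref{sec:single}, we show that a light-tailed $X$ is strongly monotone exactly when $M_X$ has no zeros in the strip $|\im w|<\pi$ and $\psi_X(\theta)=O(e^{|\theta|})$. In Section~\ref{sec:averages}, we use this criterion to handle dependent variables. In Section~\ref{sec:integers}, we turn to light-tailed integer variables. There we show that the Bernoulli and Poisson examples of~\cite{AAKT} generate all the strongly monotone ones, and we prove two results in which independence is deduced from monotonicity.

Our setting is the following. Let $X=(X_1,\dots,X_k)$ be a light-tailed random vector, meaning that each $X_j$ is light-tailed. By H\"older's inequality, $M_X(w)=\E[e^{\sum_j w_jX_j}]$ is then defined and entire on $\C^k$. For $\theta\in\R^k$, we put $\psi_X(\theta)=\log M_X(\theta)$ and define the tilt $X_\theta$ by the density $e^{\ip{\theta}{x}}/M_X(\theta)$. We say that $X_1,\dots,X_k$ are \emph{jointly strongly monotone} if every coordinate of every tilt $X_\theta$ is monotone. For independent variables, this just says that each $X_j$ is strongly monotone. More generally, we consider the set of weights
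\[
K_X=\{a\in\R^k:\ \ip{a}{X_\theta}\text{ is monotone for every }\theta\in\R^k\}.
\]
Our main result describes the shape of this set.

\begin{theorem}\label{thm:convex}
For every light-tailed random vector $X$ in $\R^k$, the set $K_X$ is closed, convex and symmetric about the origin. In particular, if $X_1,\dots,X_k$ are light-tailed and jointly strongly monotone, then $\sum_j a_jX_j$ is strongly monotone whenever $\sum_j|a_j|\le1$.
\end{theorem}

\begin{remark}
The bound $1$ is best possible, as is seen by letting all the $X_j$ be the same Bernoulli variable. In fact, every symmetric convex body occurs as a $K_X$ (Example~\ref{ex:bodies}). The theorem becomes false if the variables are only assumed to be strongly monotone one at a time, and also if exponential tails are allowed (Example~\ref{ex:counter}).
\end{remark}

The closest earlier work that we know of is by Michelen and Sahasrabudhe~\cite[Lemma~4.1]{MS} and Eremenko and Fryntov~\cite[Lemma~1]{EF}. On their way to central limit theorems, they show by a reflection argument that if $M_X$ has no zeros in $|\im w|<\Delta$, then $|f_{X_\theta}|$ decreases on $[0,\Delta/2]$. They work under growth conditions which exclude Poisson variables. We use their reflection, and observe that the reflected function only has to be subharmonic. This yields the whole interval $[0,\Delta]$ and turns the implication into an equivalence. Theorem~\ref{thm:convex} depends on this, since we pass from monotonicity to zeros and back and can afford no loss. Its other ingredient is a form of Bochner's tube theorem~\cite{Boc}, which also underlies the known convexity of the complementary components of a coamoeba~\cite{Nis}. The integer distributions that we arrive at are the light-tailed P\'olya frequency distributions of Edrei~\cite{Edr}. Kwa\'snicki and Wszo{\l}a~\cite{KW} characterize a related class, the bell-shaped distributions, by a half-plane representation similar to the one that we use.

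\section{Monotonicity of a Single Variable}\label{sec:single}
In this section we determine which light-tailed variables are strongly monotone. Two examples show what can go wrong. If $B$ is a fair coin toss, then $2B$ is not monotone, and $M_{2B}(i\pi/2)=0$. If $W$ is Poisson with positive mean, then $2W$ is not monotone either. Here $M_{2W}$ has no zeros, but $\psi_{2W}(\theta)$ grows like $e^{2\theta}$. These are the only two obstructions.

\begin{theorem}\label{thm:criterion}
A light-tailed real random variable $X$ is strongly monotone if and only if
\begin{enumerate}
\item[\textup{(a)}] $M_X(w)\neq0$ whenever $|\im w|<\pi$, and
\item[\textup{(b)}] $\psi_X(\theta)=O(e^{|\theta|})$ as $\theta\to\pm\infty$.
\end{enumerate}
\end{theorem}

Since $\psi_X(\theta)\ge\theta\E[X]$, only the upper bound in (b) is a restriction.

We need Nevanlinna's representation theorem~\cite[Chapter~II]{Don}. It says that a holomorphic function $G$ on the upper half-plane with $\im G\ge0$ can be written as
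\begin{equation}\label{eq:nevanlinna}
G(z)=bz+c+\int_\R\left(\frac1{x-z}-\frac{x}{1+x^2}\right)d\nu(x),
\end{equation}
where $b\ge0$, $c\in\R$, and $\nu$ is a positive measure with $\int(1+x^2)^{-1}d\nu(x)<\infty$. Moreover, $\nu$ vanishes on any open interval across which $G$ extends holomorphically with real values.

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
Write $M=M_X$, $\psi=\psi_X$ and $u(\theta,\lambda)=\log|M(\theta+i\lambda)|$. The function $u$ is subharmonic in the whole plane and even in $\lambda$, and
\begin{equation}\label{eq:ridge}
u(\theta,\lambda)\le u(\theta,0)=\psi(\theta)\qquad\text{for all }\theta,\lambda\in\R.
\end{equation}
As $f_{X_\theta}(\lambda)=M(\theta+i\lambda)/M(\theta)$, strong monotonicity means that $u(\theta,\cdot)$ decreases on $[0,\pi]$ for every $\theta$.

Suppose first that $X$ is strongly monotone. A zero of $M$ at $\theta+i\lambda$ with $0\le\lambda<\pi$ would force $M$ to vanish on the segment from this point to $\theta+i\pi$, and hence everywhere. This proves (a). Thus $\psi$ extends to a holomorphic logarithm of $M$ on the strip $|\im w|<\pi$, and
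\[
\im\psi'(\theta+i\lambda)=-\frac{\partial u}{\partial\lambda}(\theta,\lambda)\ge0\qquad\text{for }0<\lambda<\pi.
\]
Consequently, the function
\begin{equation}\label{eq:G}
G(z)=\psi'(\log z),\qquad z\in\C\setminus(-\infty,0],
\end{equation}
has a representation~\eqref{eq:nevanlinna}. Since $G$ is real on $(0,\infty)$, the measure $\nu$ is supported on $(-\infty,0]$. For real $z>0$ we get that $G'(z)=b+\int(z-x)^{-2}d\nu(x)$, which is non-negative and decreasing in $z$. Hence $G(z)=O(z)$ as $z\to\infty$. In other words, $\psi'(\theta)=O(e^\theta)$ as $\theta\to\infty$. Integrating gives (b) for $\theta\to\infty$, and the same argument for $-X$ gives it for $\theta\to-\infty$.

Suppose conversely that (a) and (b) hold. Fix $m\in(0,\pi)$ and define
\[
v(\theta,\lambda)=u(\theta,2m-\lambda)-u(\theta,\lambda).
\]
We will prove that
\begin{equation}\label{eq:reflection}
v(\theta,\lambda)\le0\qquad\text{for }\theta\in\R\text{ and }0\le\lambda\le m.
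\end{equation}
This suffices, because for $0\le\lambda<\lambda'\le\pi$ the choice $m=(\lambda+\lambda')/2$ then gives $u(\theta,\lambda')\le u(\theta,\lambda)$.

The first term of $v$ is subharmonic everywhere, whether or not $2m-\lambda$ exceeds $\pi$. By (a), the second term is harmonic for $|\lambda|<\pi$. So $v$ is subharmonic for $|\lambda|<\pi$. Also $v(\theta,m)=0$, and $v(\theta,0)\le0$ by~\eqref{eq:ridge}. It remains to control $v$ for large $|\theta|$. Let $\Psi(\theta)=\max_{|s|\le\pi}\psi(\theta+s)$. By (a) and~\eqref{eq:ridge}, for fixed $\theta$ the function $\Psi(\theta)-u$ is non-negative and harmonic on the open disc of radius $\pi$ about $(\theta,0)$. Using~\eqref{eq:ridge}, Harnack's inequality and (b) in turn, we find for $0\le\lambda\le m$ that
\begin{equation}\label{eq:harnack}
v(\theta,\lambda)\le\Psi(\theta)-u(\theta,\lambda)\le\frac{\pi+m}{\pi-m}\bigl(\Psi(\theta)-\psi(\theta)\bigr)\le Ce^{|\theta|},
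\end{equation}
where $C$ depends only on $m$ and the distribution of $X$.

Now pick $\kappa$ with $1<\kappa<\pi/m$, and let $H(\theta,\lambda)=\cosh(\kappa\theta)\cos(\kappa(\lambda-m/2))$. This function is harmonic, and for $0\le\lambda\le m$ it is at least $\cosh(\kappa\theta)\cos(\kappa m/2)>0$. Given $\eps>0$, it follows from~\eqref{eq:harnack} that $v\le\eps H$ on the boundary of $[-T,T]\times[0,m]$ for all large $T$. By the maximum principle, the same holds inside the rectangle. Letting $T\to\infty$ and then $\eps\to0$ proves~\eqref{eq:reflection}.
\end{proof}

A first consequence is a decomposition property like those of Cram\'er and Raikov for normal and Poisson variables. We will use it in Section~\ref{sec:integers}.

\begin{lemma}\label{lem:summands}
Let $Y$ and $Z$ be independent and light-tailed. Then $Y+Z$ is strongly monotone if and only if both $Y$ and $Z$ are.
\end{lemma}
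\begin{proof}
As $M_{Y+Z}=M_YM_Z$, condition (a) holds for the sum if and only if it holds for both summands. The same is true of (b), since $\psi_{Y+Z}=\psi_Y+\psi_Z$ and both terms are bounded below by linear functions.
\end{proof}

\section{Monotonicity of Dependent Averages}\label{sec:averages}
The advantage of conditions (a) and (b) over the definition is that each of them survives averaging. For (a) we use the following lemma. It is a case of the flat tube theorem of Malgrange and Zerner, a variant of~\cite{Boc}. For completeness we prove it by the classical method of analytic discs.

\begin{lemma}\label{lem:disc}
Let $F$ be entire on $\C^2$. Suppose that $F(w_1,w_2)\neq0$ whenever one of $w_1,w_2$ is real and the other has imaginary part in $[0,\pi)$. Then $F(iy_1,iy_2)\neq0$ for all $y_1,y_2\ge0$ with $y_1+y_2<\pi$.
\end{lemma}
\begin{proof}
Choose two disjoint closed arcs of the unit circle, with the $j$th covering more than a fraction $y_j/\pi$ of the circle. Let $g_j$ be a smooth function on the circle which is supported on the $j$th arc, takes values in $[0,\pi)$, and has mean $y_j$. In terms of its Fourier coefficients, define
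\[
\phi_j(\zeta)=i\Bigl(\hat g_j(0)+2\sum_{n\ge1}\hat g_j(n)\zeta^n\Bigr).
\]
Then $\phi_j$ is continuous on the closed unit disc and holomorphic inside it. Further, $\phi_j(0)=iy_j$, and $\im\phi_j=g_j$ on the circle.

For $s\in[0,1]$, put $F_s(\zeta)=F(s\phi_1(\zeta),s\phi_2(\zeta))$. At each point of the circle one of $g_1,g_2$ vanishes, so $F_s$ has no zeros on the circle. Its winding number along the circle therefore does not depend on $s$, and it is $0$ since $F_0$ is constant. By the argument principle, $F_1$ has no zeros in the disc. In particular, $F(iy_1,iy_2)=F_1(0)\neq0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Write $M=M_X$ and $\psi=\psi_X$. The characteristic function of $\ip{a}{X_\theta}$ is $M(\theta+i\lambda a)/M(\theta)$. Its modulus is even and continuous in $a$, so $K_X$ is symmetric and closed.

Tilting the variable $\ip{a}{X_\theta}$ by $s$ gives $\ip{a}{X_{\theta+sa}}$. Thus $a\in K_X$ if and only if $\ip{a}{X_\theta}$ is strongly monotone for every $\theta$. By Theorem~\ref{thm:criterion}, this happens if and only if, for every $\theta\in\R^k$,
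\begin{align}
M(\theta+i\lambda a)&\neq0&&\text{for }|\lambda|<\pi,\text{ and}\label{eq:A}\\
\psi(\theta+sa)&=O(e^{|s|})&&\text{as }s\to\pm\infty.\label{eq:B}
\end{align}
The constant in~\eqref{eq:B} may depend on $\theta$ and $a$.

Let $a,a'\in K_X$ and $p\in[0,1]$. We fix $\theta$ and verify both conditions for $a''=pa+(1-p)a'$. Since~\eqref{eq:A} holds for $a$ and $a'$ at every real base point, Lemma~\ref{lem:disc} applies to $F(w_1,w_2)=M(\theta+w_1a+w_2a')$. It shows that
\[
M(\theta+i\lambda a'')=F\bigl(ip\lambda,\,i(1-p)\lambda\bigr)\neq0\qquad\text{for }0\le\lambda<\pi,
\]
and negative $\lambda$ follow by conjugation. Moreover, $\psi$ is convex, so
\[
\psi(\theta+sa'')\le p\,\psi(\theta+sa)+(1-p)\,\psi(\theta+sa')=O(e^{|s|}).
\]
Hence $a''\in K_X$, and $K_X$ is convex. If $X_1,\dots,X_k$ are jointly strongly monotone, then $K_X$ contains the standard basis vectors and their negatives, and so it contains every $a$ with $\sum_j|a_j|\le1$.
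\end{proof}

\begin{example}\label{ex:bodies}
Let $K\subset\R^k$ be compact, convex and symmetric, with non-empty interior. Let $v_1,v_2,\dots$ be dense in its polar body, so that $K=\{a:|\ip{a}{v_n}|\le1\text{ for all }n\}$. Put $X=\sum_nB_nv_n$, where the $B_n$ are independent Bernoulli variables with means $2^{-n}$. The $v_n$ are bounded, so $X$ is light-tailed, and under any tilt the $B_n$ remain independent Bernoulli variables. If $a\in K$, each term $\ip{a}{v_n}B_n$ is monotone under every tilt, and so $a\in K_X$. If $a\notin K$, then $c=|\ip{a}{v_n}|>1$ for some $n$, and $M_{\ip{a}{X}}$ has a zero with imaginary part $\pi/c$. Thus $K_X=K$.
\end{example}

\begin{example}\label{ex:trees}
Let $X\in\{0,1\}^k$ be strongly Rayleigh, which means that $\E[\prod_jz_j^{X_j}]\neq0$ when all the $z_j$ have positive imaginary part. The indicator vector of a uniformly random spanning tree of a connected graph has this property~\cite{BBL}. Every $a\in(0,1]^k$ then satisfies~\eqref{eq:A}, an observation going back to Ghosh, Liggett and Pemantle~\cite{GLP}, and~\eqref{eq:B} holds because $X$ is bounded. As $K_X$ is closed, it contains $[0,1]^k$. In particular, for any edge weights in $[0,1]$, the total weight of a uniformly random spanning tree is strongly monotone.
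\end{example}

\begin{example}\label{ex:counter}
Let $Y$ be the difference of two independent $\mathrm{Bin}(2,1/3)$ variables. Let $Z=Y$ if $|Y|=2$, and $Z=-Y$ otherwise. Then $Y$ and $Z$ have the same strongly monotone distribution. However, $(Y+Z)/2$ takes the values $0$ and $\pm2$, so its characteristic function has modulus $1$ at $\pi$ and smaller modulus at $\pi/2$. This shows that joint tilts are needed in Theorem~\ref{thm:convex}.

Light tails are needed too. For either coordinate of $(Y,Z)_\theta$, the squared modulus of the characteristic function is a polynomial of degree at most $4$ in $x=\cos\lambda$, with coefficients continuous in $\theta$. For $\theta=0$ it equals $((5+4x)/9)^4$, which has positive derivative on $[-1,1]$. So there is a $\delta>0$ such that both coordinates are monotone for all $\theta\in(-\delta,\delta)^2$. Let $q=e^{-\delta}$ and $\rho>0$, and let $N_1,\dots,N_4$ be negative binomial with generating function $((1-q)/(1-qz))^\rho$, independent of each other and of $Y$. These variables are strongly monotone, since $|1-re^{i\lambda}|$ increases on $[0,\pi]$ for $r>0$. The vector
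\[
(Y+N_1-N_2,\ Z+N_3-N_4)
\]
can be tilted precisely by the $\theta\in(-\delta,\delta)^2$, and both its coordinates are monotone under all these tilts. But $N_j\to0$ in probability as $\rho\to0$, so for small $\rho$ the average of the two coordinates is not monotone.
\end{example}

\section{Monotonicity on the Integers}\label{sec:integers}
So far our variables have been real-valued. For an integer variable, $M_X$ has period $2\pi i$, so condition (a) confines its zeros to a family of horizontal lines. This makes strong monotonicity much more restrictive, and we can list all the light-tailed examples.

\begin{theorem}\label{thm:integer}
A light-tailed integer random variable $X$ is strongly monotone if and only if it is distributed as
\[
n+W-W'+\sum_jB_j-\sum_jB_j',
\]
where $n\in\Z$, all the variables are independent, $W$ and $W'$ are Poisson (possibly with mean $0$), and the $B_j$ and $B_j'$ are at most countably many Bernoulli variables whose means have a finite sum.
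\end{theorem}
\begin{proof}
A tilt of such a sum is again such a sum, and the modulus of its characteristic function is a product of non-negative functions which decrease on $[0,\pi]$. So these sums are strongly monotone.

Conversely, let $X$ be strongly monotone. The function $P(z)=\E[z^X]$ is holomorphic on $\C\setminus\{0\}$, and by (a) its zeros are negative reals. List them with multiplicity as $-r_1,-r_2,\dots$. The function in~\eqref{eq:G} is now $G(z)=zP'(z)/P(z)$. It is real and holomorphic at all real points except possibly $0$ and the $-r_j$, and a zero of $P$ of multiplicity $\ell$ at $-r$ gives it the residue $-\ell r$. The measure in~\eqref{eq:nevanlinna} is therefore $\nu=b'\delta_0+\sum_jr_j\delta_{-r_j}$ for some $b'\ge0$. Its integrability condition says that
\begin{equation}\label{eq:summable}
\sum_{r_j\ge1}\frac1{r_j}+\sum_{r_j<1}r_j<\infty.
\end{equation}
The contribution of $r_j\delta_{-r_j}$ to~\eqref{eq:nevanlinna} is
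\[
\frac{z}{z+r_j}-\frac1{1+r_j^2}=-\frac{r_j}{z+r_j}+\frac{r_j^2}{1+r_j^2}.
\]
We use the first form when $r_j\ge1$ and the second when $r_j<1$. By~\eqref{eq:summable}, the constant terms can be collected into a single real number $n$, so that
\[
\frac{zP'(z)}{P(z)}=n+bz-\frac{b'}z+\frac{z\Pi'(z)}{\Pi(z)},\qquad\text{where}\quad
\Pi(z)=\prod_{r_j\ge1}\frac{r_j+z}{1+r_j}\prod_{r_j<1}\frac{1+r_j/z}{1+r_j}.
\]
The products converge locally uniformly on $\C\setminus\{0\}$. Integrating against $dz/(2\pi iz)$ along a circle about the origin which avoids the zeros, we see from the argument principle that $n\in\Z$. Since $P(1)=\Pi(1)=1$, we conclude that
\begin{equation}\label{eq:product}
P(z)=z^n\,e^{b(z-1)}\,e^{b'(1/z-1)}\,\Pi(z).
\end{equation}
This is the generating function of a sum of the required form, and the Bernoulli means are summable by~\eqref{eq:summable}.
\end{proof}

\begin{remark}
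If exponential tails are allowed, it is not enough to add geometric variables to the list. Let $P(z)$ be proportional to $(20+\zeta^2)/(1-\zeta)$, where $\zeta=z/2$. This describes a geometric variable plus twice an independent Bernoulli variable. For $|\zeta|<1$ with $\im\zeta>0$,
\[
\im\frac{zP'(z)}{P(z)}=\frac{\im\zeta}{|1-\zeta|^2}+\frac{40\im(\zeta^2)}{|20+\zeta^2|^2}\ge\Bigl(\frac14-\frac{80}{361}\Bigr)\im\zeta>0.
\]
So this variable is strongly monotone, although $P$ has non-real zeros and one of the summands is not monotone.
\end{remark}

We record two consequences of~\eqref{eq:product}. First, each factor of $\Pi(e^s)$ has the form $1+p(e^{\pm s}-1)$ with $p\le1/2$, and its logarithm is at most $\min\{|s|,2pe^{|s|}\}$ in absolute value. By dominated convergence, $\log\Pi(e^s)=o(e^{|s|})$, and so
\begin{equation}\label{eq:rates}
b=\lim_{s\to\infty}e^{-s}\psi_X(s)\qquad\text{and}\qquad b'=\lim_{s\to\infty}e^{-s}\psi_X(-s).
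\end{equation}
Second, let $U$ be a non-constant variable of the form in Theorem~\ref{thm:integer}. Then $U$ has an independent summand which is, up to sign, a non-constant Bernoulli or Poisson variable. Hence $U$ takes two consecutive values with positive probability. Also, for $c>1$ the variable $cU$ violates (a) or (b), and therefore
\begin{equation}\label{eq:interval}
K_U=[-1,1].
\end{equation}

If $U$ and $V$ are independent and monotone, then so are $U+V$ and $U-V$ monotone, as their characteristic functions both have modulus $|f_U||f_V|$. We can now prove a converse. Note that only one of the two variables has to be integer-valued.

\begin{theorem}\label{thm:independent}
Let $U$ and $V$ be light-tailed random variables with $U$ integer-valued. Then $U+V$ and $U-V$ are jointly strongly monotone if and only if $U$ and $V$ are independent and both are strongly monotone.
\end{theorem}
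\begin{proof}
The tilts of $(U+V,U-V)$ correspond to those of $(U,V)$, and tilting preserves independence. This gives the ``if'' direction.

For the other direction, Theorem~\ref{thm:convex} shows that $K_{(U,V)}$ contains the square $[-1,1]^2$. In particular, $U$ and $V$ are strongly monotone. Let $\psi=\psi_{(U,V)}$ and $P(z,w)=\E[z^Ue^{wV}]$, which is holomorphic on $(\C\setminus\{0\})\times\C$. For real $t$, the first coordinate of the tilt of $(U,V)$ by $(0,t)$ is strongly monotone, so by~\eqref{eq:product},
\begin{equation}\label{eq:family}
\frac{P(z,t)}{P(1,t)}=z^{n(t)}\,e^{b(t)(z-1)}\,e^{b'(t)(1/z-1)}\,\Pi_t(z).
\end{equation}
We will show that none of the factors on the right depends on $t$.

We start with $\Pi_t$, which is determined by the zeros of $P(\cdot,t)$. Let $S$ be the strip $|\im w|<\pi$. Applying~\eqref{eq:A} to the points of the square, we see that for every $w\in S$, real or not, all zeros of $P(\cdot,w)$ are negative reals. Fix $z_0<0$ and $w_0\in S$, and let $\ell\ge0$ be the multiplicity of $z_0$ as a zero of $P(\cdot,w_0)$. Take a closed disc $D$ about $z_0$ which contains neither $0$ nor any other zero of $P(\cdot,w_0)$. For $w$ near $w_0$, Rouch\'e's theorem shows that $P(\cdot,w)$ has exactly $\ell$ zeros $z_1(w),\dots,z_\ell(w)$ in $D$, and
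\[
\sum_{j=1}^{\ell}(z_j(w)-z_0)^2=\frac1{2\pi i}\oint_{\partial D}(z-z_0)^2\,\frac{\partial_zP(z,w)}{P(z,w)}\,dz.
\]
The left-hand side is real and the right-hand side is holomorphic in $w$. So both are constant, with the value $0$ that they take at $w_0$. As the $z_j(w)$ are real, they all equal $z_0$. The multiplicity of $z_0$ is thus locally constant in $w$, and hence constant on $S$. It follows that $\Pi_t=\Pi_0$.

Next, \eqref{eq:rates} gives $b(t)=\lim_{s\to\infty}e^{-s}\psi(s,t)$. Fix $t\in\R$ and $\delta>0$. For $s>\delta$ and either choice of sign, the convexity of $\psi$ yields
\[
\psi(s,t\pm\delta)\le\Bigl(1-\frac\delta s\Bigr)\psi(s,t)+\frac\delta s\,\psi(s,t\pm s).
\]
By~\eqref{eq:B} with $\theta=(0,t)$ and $a=(1,\pm1)$, the last term is $O(e^s/s)$. Dividing by $e^s$ and letting $s\to\infty$, we get $b(t\pm\delta)\le b(t)$. Since $t$ and $\delta$ were arbitrary, $b(t)$ is constant. Replacing $U$ by $-U$ shows that $b'(t)$ is constant as well. Finally, putting $z=2$ in~\eqref{eq:family} now shows that the integer $n(t)$ is continuous in $t$, so it too is constant.

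We have proved that $P(z,t)=P(z,0)P(1,t)$. That is, $\E[e^{sU+tV}]=\E[e^{sU}]\E[e^{tV}]$ for all real $s$ and $t$, and so $U$ and $V$ are independent.
\end{proof}

For a light-tailed vector $X$, the theorem has the following consequence:
\begin{equation}\label{eq:flat}
\text{if $\ip{a}{X}$ is integer-valued and $a\pm v\in K_X$, then $\ip{a}{X}$ and $\ip{v}{X}$ are independent.}
\end{equation}
Combining this with Minkowski's packing argument, we find that among integer vectors it is independence which makes $K_X$ as large as possible.

\begin{theorem}\label{thm:volume}
Let $X$ be a light-tailed random vector in $\Z^k$ which is not supported on an affine hyperplane. Then $\vol(K_X)\le2^k$. Equality holds if and only if there is a matrix $T\in\mathrm{GL}_k(\Z)$ such that the coordinates of $TX$ are independent and strongly monotone.
\end{theorem}
\begin{proof}
We begin with two observations. For $T\in\mathrm{GL}_k(\Z)$ we have $K_X=T^{\top}K_{TX}$, so a change of basis of $\Z^k$ does not affect the volume. Also, if $Y$ and $Z$ are independent light-tailed vectors, then Lemma~\ref{lem:summands}, applied under each tilt, shows that $K_{(Y,Z)}=K_Y\times K_Z$. Together with~\eqref{eq:interval}, this gives $\vol(K_X)=2^k$ whenever a matrix $T$ as in the theorem exists.

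Now let $K=K_X$, which we may assume has non-empty interior. If $a\in K$ is a non-zero integer vector, then $\ip{a}{X}$ is a non-constant strongly monotone integer variable. By~\eqref{eq:interval},
\begin{equation}\label{eq:boundary}
ca\notin K\qquad\text{for all }c>1.
\end{equation}
So $0$ is the only integer point in the interior of $K$. As $K$ is convex and symmetric, the translates $K+2a$, $a\in\Z^k$, have disjoint interiors. Hence $\vol(K)\le2^k$, and $K$ is bounded.

Suppose that $\vol(K)=2^k$. If $k=1$, then $K=[-1,1]$ and $X$ is strongly monotone, so let $k\ge2$ and argue by induction. The complement of the union of the translates is open and has measure zero, so it is empty. The boundary of $K$ is therefore covered by finitely many of the sets $K\cap(K+2a)$ with $a\neq0$. These sets are convex with empty interior, and since they cover the boundary, one of them has dimension $k-1$. Fix the corresponding $a$. The set $K\cap(K+2a)$ is symmetric about $a$, so there is a subspace $L$ of dimension $k-1$ such that $a\pm v\in K$ for all sufficiently short $v\in L$. By~\eqref{eq:boundary}, $a\notin L$.

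Let $r$ be the vector orthogonal to $L$ with $\ip{a}{r}=1$, and put $U=\ip{a}{X}$ and $X'=X-Ur$. For every $y\in\R^k$ we have $\ip{y}{X'}=\ip{v}{X}$, where $v=y-\ip{y}{r}a\in L$. By~\eqref{eq:flat}, applied to a small multiple of $v$, this variable is independent of $U$. So the joint characteristic function of $U$ and $X'$ factorizes, and $U$ and $X'$ are independent. Since $U$ takes two consecutive values with positive probability and $X'+Ur$ is always an integer vector, it follows that $r\in\Z^k$. Thus $\Z^k=\Z r\oplus(\Z^k\cap a^\perp)$. In a basis adapted to this splitting, $X$ becomes $(U,X'')$, where $X''\in\Z^{k-1}$ is independent of $U$ and is not supported on an affine hyperplane. By our first observations and~\eqref{eq:interval}, $\vol(K_{X''})=2^{k-1}$, and the induction hypothesis applies to $X''$.
\end{proof}

\begin{example}
Let $X_1,\dots,X_k$ be light-tailed and jointly strongly monotone, and suppose that their average $U=\frac1k\sum_jX_j$ is always an integer. By Theorems~\ref{thm:convex} and~\ref{thm:integer}, $U$ is distributed as a shifted signed sum of independent Bernoulli and Poisson variables. Moreover, any linear combination of the deviations $X_j-U$ has the form $\ip{v}{X}$ with $\sum_jv_j=0$. For small $\eps>0$, both vectors $(1/k,\dots,1/k)\pm\eps v$ have non-negative entries summing to $1$, so they lie in $K_X$. It follows from~\eqref{eq:flat} that the average is independent of the whole vector of deviations $(X_1-U,\dots,X_k-U)$, just as it is for a sample from a normal distribution.
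\end{example}

\end{document}
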